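# Error Amplification in Entropy-Based Hierarchical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical model of Asadi (2024) learns a smooth invertible map of $\mathbb R^m$ by training one residual layer on each scale of the data. Its risk guarantee requires the shape parameter $\alpha$ of the data distribution to exceed $m+1+\Lambda$, where, for finely spaced scales, $\Lambda$ is close to a smoothness constant $C$ of the target. We show how far this requirement can be relaxed. For finite, realizable layer classes, we determine the worst-case risk of the training procedure for every $\alpha$ and every sample size $n$. The bounds match up to factors polynomial in $C$, the depth $d$, the logarithm of the class size, and the ratios of radius and mass between adjacent scales. They imply that, asymptotically, the term $\Lambda$ can be halved, and reduced no further, if a bound of order $n^{-1/2}$ with polynomial constants is to hold. For fixed $\alpha$, the procedure can need a sample size exponential in $C$, even when the target is nearly the identity. We then add Gaussian label noise and allow any learner that selects layers from the given classes and keeps only its latest $\Delta$ layers trainable. For stable target networks in dimension at least three, on a fixed annulus, the worst-case sample complexity is $\exp(\Theta(\min\{C,d/\Delta\}))$ up to polynomial factors. This second lower bound uses data concentrated in a narrow cone.

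**Keywords:** hierarchical learning, ladder decomposition, scale-invariant distribution, layerwise training, lower bound, Lyapunov exponent

## 1. Introduction

This paper measures the statistical cost of training a hierarchical model one scale at a time. We show that such training can amplify errors exponentially even when the network being learned does not amplify them, and we determine the size of the effect.

### 1.1 Background

Let $T$ be a map on the unit ball of $\mathbb R^m$ with an $M_2$-Lipschitz Jacobian and an $M_1$-Lipschitz inverse, and put $C:=M_1M_2$. The model of (Asadi, 2024) divides the annulus $\varepsilon\le|x|<1$ into $d$ shells with radii $\gamma_k:=\gamma^{k-d}$, where $\gamma:=\varepsilon^{-1/d}$. Its $k$th level approximates the dilation $T_{[\gamma_k]}(x):=T(\gamma_kx)/\gamma_k$. The layer carrying $T_{[\gamma_{k-1}]}$ to $T_{[\gamma_k]}$ differs from the identity by a function whose Lipschitz norm is at most

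$$c_k:=C(\gamma_k-\gamma_{k-1}).$$

These layers form the *ladder decomposition* of $T$. *Multiscale entropy-based training* draws the $k$th layer from a Gibbs measure fitted to the $k$th shell, freezes it, and moves outward.

Suppose that the density of the instances is homogeneous of degree $-\alpha$. Then (Asadi, 2024, Corollary 36) gives a risk bound of order $n^{-1/2}$, provided that

$$\alpha>m+1+\Lambda,\qquad \Lambda:=\frac{\log(1+c_d)}{\log\gamma}.\tag{1}$$

As $\gamma\to1$, we have $\Lambda\to C$. A large smoothness constant therefore calls for a very steep power law.

There is a reason to suspect that $\Lambda$ comes only from the proof, which pays for the Lipschitz constant of each layer separately. A composition of consecutive ladder layers telescopes to $T_{[\gamma_k]}\circ T_{[\gamma_j]}^{-1}$. Its Lipschitz constant is at most $M_1\|T\|_{\rm Lip}$, however many layers are involved. We show that a term of order $\Lambda$ is nevertheless necessary.

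### 1.2 Overview of the Contributions

Throughout, each layer is selected from at most $N$ bounded candidates, one of which is the true ladder layer. Definition 1 lists the assumptions. We write $p_k$ for the probability of the $k$th shell.

**The worst-case risk.** Normalize $M_1=1$, and for $1\le j\le k\le d$ define

$$\Phi_{j,k}(n):=p_k\gamma_k\min\Big\{c_k,\ \frac{c_j}{1+np_j}\prod_{i=j+1}^k(1+c_i)\Big\},\qquad \Phi(n):=\max_{j\le k}\Phi_{j,k}(n).\tag{2}$$

The term $\Phi_{j,k}$ describes an error that is created at scale $j$, expanded as much as possible by every subsequent layer, and paid for at scale $k$. For $C\ge1$ and $N>d\ge 2$, Theorems 6 and 7 show that $\Phi(n)$ is the worst-case risk of multiscale entropy-based training with the best temperatures. This holds up to factors polynomial in $d$, $C$, $\log N$ and

$$\Gamma:=\gamma^{1+|\alpha-m|}.$$

In the lower bound, the whole target is within $c_d$ of the identity in Lipschitz norm. The amplification is caused by training: at each level, the loss favors a layer that moves the current error to the place that the next true layer will expand.

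**Thresholds for the shape parameter.** For $0<\beta\le1$, a risk bound of order $n^{-\beta}$ with polynomial constants holds whenever

$$\alpha\ge m+2+\beta(\Lambda-1).$$

The coefficient $\beta$ of $\Lambda$ is optimal as $C\to\infty$ with finely spaced scales (Corollary 9). Hence (1) is asymptotically the threshold for the rate $1/n$, while the threshold for the rate $n^{-1/2}$ is $m+\Lambda/2$ to leading order. For fixed $\alpha$ and $\varepsilon$, and $d$ of order $C^2$, the worst-case risk is $\min\{1,e^{(1-\varepsilon)C}/n\}$ up to polynomial factors (Corollary 10).

**Learners that freeze layers.** A different loss, or replay of earlier data, might seem to offer a way out. Theorem 12 rules this out when the labels have Gaussian noise, $m\ge3$ and $\varepsilon=1/2$. It covers every learner that selects layers from the given classes and commits to layer $k$ before seeing scale $k+\Delta$. For a family of nearly isometric targets, with data in a narrow cone and $\alpha$ fixed, such a learner needs $\exp(\Omega(\min\{C,d/\Delta\}))$ examples to reach a risk of order $d^{-3}$. Theorem 15 matches this exponent up to a constant for stable target networks. For instance, when $C=d$, a polynomial sample size is possible if and only if $\Omega(d/\log d)$ layers remain trainable.

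### 1.3 Related Work

The closest work is (Asadi, 2024), whose model and assumptions we adopt. That paper builds on the decomposition of (Bartlett et al., 2018) and on the multilevel entropic regularization of (Asadi and Abbe, 2020). The later paper (Asadi, 2026) points out that the supervised results compare upper bounds rather than actual risks, and it computes actual risks for a different, generative problem. We know of no published lower bound for the supervised model. Our Theorem 6 combines the one-layer propagation estimate in the proof of (Asadi, 2024, Theorem 35) with a standard multiplicative bound for Gibbs estimators; see (Catoni, 2007). The main new results are the lower bounds.

Compounding errors are a central concern in imitation learning (Ross and Bagnell, 2010). Simchowitz et al. (2025) prove exponential compounding for smooth, deterministic imitators of a stable expert under unknown dynamics. From their work we take the idea that data on a thin set conceal derivatives transverse to that set. Their lower bound restricts the form of the learned policy. Ours restricts the order in which layers are fixed: the same classes are learnable from polynomially many examples when the layers are chosen jointly. Rohatgi et al. (2025) prove a barrier that is linear in the horizon for next-token objectives under misspecification, whereas our problems are realizable. The growth in our second construction is an elementary case of the positivity of Lyapunov exponents (Furstenberg, 1963).

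Greedy layerwise training can work well in practice (Belilovsky et al., 2019). Allen-Zhu and Li (2020) study the benefit of correcting earlier layers during training. Barak et al. (2022) give an example in which layer-by-layer gradient training receives no signal. Theorem 12 is information-theoretic and does not depend on the optimization method.

### 1.4 Organization of This Paper

Section 2 fixes the setting and proves two lemmas. Section 3 determines the worst-case risk of multiscale entropy-based training and derives the thresholds for $\alpha$. Section 4 treats general learners that freeze layers. Section 5 concludes and discusses the limitations.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $B$ for the open unit ball of $\mathbb R^m$. A ball of radius $R$ reduces to this case by rescaling, with $C=M_1M_2R$. Let $d\ge2$, and let $\mathcal X_k:=\{x:\gamma_{k-1}\le|x|<\gamma_k\}$ for $1\le k\le d$.

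A distribution $\mu$ on $\bigcup_k\mathcal X_k$ is *scale-invariant with shape parameter* $\alpha$ if its density is $|x|^{-\alpha}$ times a function of $x/|x|$. It is *isotropic* if that function is constant. Under any scale-invariant $\mu$, the norm and the direction of $X$ are independent, and

$$p_k:=\mu(\mathcal X_k)=\frac{\gamma_k^{m-\alpha}}{\sum_{j=1}^d\gamma_j^{m-\alpha}}\ \ge\ \frac{\varepsilon^{|\alpha-m|}}{d}.\tag{3}$$

The law of $X/\gamma_k$ given $X\in\mathcal X_k$ does not depend on $k$. We denote it by $\nu$.

Each parameter $w\in\mathcal W_k$ determines a Borel layer $F_w=\mathrm{id}+f(\cdot\,;w)$ on $\mathbb R^m$. For $\mathsf w=(w_1,\dots,w_d)$, the levels and the output of the model are

$$h_0:=T_{[\gamma_0]},\qquad h_k:=F_{w_k}\circ h_{k-1},\qquad h_{\mathsf w}(x):=\gamma_kh_k(x/\gamma_k)\quad\text{for }x\in\mathcal X_k.$$

The statistical risk is

$$L_\mu(\mathsf w):=\mathbb E|h_{\mathsf w}(X)-T(X)|=\sum_{k=1}^dp_k\gamma_kE_k,\qquad E_k:=\int|h_k-T_{[\gamma_k]}|\,d\nu.\tag{4}$$

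**Definition 1 (Admissible Problem)** *A target, a distribution and a sequence of layer classes form an admissible problem if the following hold.*

*(a) The map $T:B\to\mathbb R^m$ is injective and $T(0)=0$. Its Jacobian is $M_2$-Lipschitz and its inverse is $M_1$-Lipschitz.*

*(b) The distribution $\mu$ is scale-invariant with shape parameter $\alpha$.*

*(c) For every $k$, we have $|\mathcal W_k|\le N$, where $N\ge2$, and $|f(\cdot\,;w)|\le M_2(\gamma_k-\gamma_{k-1})$ for all $w\in\mathcal W_k$.*

*(d) For every $k$, some $\hat w_k\in\mathcal W_k$ satisfies $F_{\hat w_k}\circ T_{[\gamma_{k-1}]}=T_{[\gamma_k]}$ on $B$, and $f(\cdot\,;\hat w_k)$ is $c_k$-Lipschitz on $\mathbb R^m$.*

*For $L\ge1$, the problem is $L$-stable if every composition $F_{\hat w_k}\circ\dots\circ F_{\hat w_j}$ is $L$-Lipschitz.*

Conditions (a)–(d) are the assumptions used for (Asadi, 2024, Corollary 36), without (1). The output bound $\rho_k$ of that paper is here set to $M_2(\gamma_k-\gamma_{k-1})$, which always bounds the residual of the true ladder layer.

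The instances $X_1,\dots,X_n$ are independent with law $\mu$. Given the earlier layers, multiscale entropy-based training selects $W_k=w$ with probability proportional to $\exp(-\ell_k(w)/\lambda_k)$. Here $\lambda_k>0$ is a temperature, and

$$\ell_k(w):=\frac1n\sum_{i:X_i\in\mathcal X_k}\big|\gamma_kF_w(h_{k-1}(X_i/\gamma_k))-T(X_i)\big|.$$

**Definition 2 (Greedy Rule)** *A rule that selects $W_1,\dots,W_d$ in order is greedy if, given the sample and its earlier choices, it selects $w$ with at least the probability of $w'$ whenever $\ell_k(w)\le\ell_k(w')$.*

Multiscale entropy-based training is greedy at all temperatures, including temperatures tuned to the problem or to the sample.

**Definition 3 (Window)** *Let $1\le\Delta\le d$. A learner has window $\Delta$ if each $W_k\in\mathcal W_k$ is a function of an independent random seed and of the labeled examples in the shells of index at most $k+\Delta-1$. The learner may know $n$, $\mu$, $h_0$, the noise level and all the layer classes.*

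This includes any procedure that passes through the scales in order, stores all the data it has seen, and keeps its latest $\Delta$ layers trainable. Window $d$ imposes no restriction on the order of training.

The first lemma is a standard estimate. We include its short proof.

**Lemma 4 (One Gibbs Step)** *Let $(g_w)$ be at most $N$ functions with values in $[0,1]$, and let $U_1,\dots,U_l$ be independent with law $\nu$, where $l\ge1$. Put $\bar g_w:=\int g_w\,d\nu$ and $G_w:=\sum_ig_w(U_i)$. Draw $W$ with probabilities proportional to $e^{-tG_w}$, where $t\ge1$. Then, for every $\hat w$ and $0<\delta\le1$,*

$$\mathbb E\bar g_W\le(1+\delta)\bar g_{\hat w}+\frac{4\log N}{\delta l}.$$

**Proof** Given the sample, the mean of $tG_W$ minus the entropy of $W$ equals $-\log\sum_we^{-tG_w}$, which is at most $tG_{\hat w}$. Hence $\mathbb EG_W\le l\bar g_{\hat w}+\log N$.

For $g\in[0,1]$, we have $e^{-\delta g}\le1-\delta g/(1+\delta)$. Thus $\mathbb E\exp\big(\frac{\delta l}{1+\delta}\bar g_w-\delta G_w\big)\le1$ for each $w$. Summing over $w$ and applying Jensen's inequality gives

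$$\frac{\delta l}{1+\delta}\,\mathbb E\bar g_W\le\delta\,\mathbb EG_W+\log N\le\delta l\bar g_{\hat w}+(1+\delta)\log N.\qquad\blacksquare$$

Let $\mathrm{Rot}(\vartheta)$ denote the rotation of the plane by the angle $\vartheta$.

**Lemma 5 (Random Stretches)** *For $\eta>0$ and $j\in\mathbb Z$, let $S_j:=\mathrm{Rot}(j\pi/4)\,\mathrm{diag}(e^\eta,e^{-\eta})\,\mathrm{Rot}(-j\pi/4)$. Then $S_{j+2}=S_j^{-1}$, and every nonzero $z\in\mathbb R^2$ satisfies*

$$\frac14\sum_{j=0}^3\log\frac{|S_jz|}{|z|}\ \ge\ \eta_*:=\frac14\log\cosh2\eta>0.$$

**Proof** A quarter turn exchanges the two axes, which proves the first claim. A unit vector $z$ with argument $\vartheta$ satisfies $|S_jz|^2=\cosh2\eta+\sinh2\eta\cos(2\vartheta-j\pi/2)$. The product of these four numbers is

$$(1+\sinh^22\eta\,\sin^22\vartheta)(1+\sinh^22\eta\,\cos^22\vartheta)\ge\cosh^22\eta.\qquad\blacksquare$$

## 3. The Worst-Case Risk of Multiscale Entropy-Based Training

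In this section, the labels are noiseless. We prove an upper bound in Subsection 3.1 and a matching lower bound in Subsection 3.2, and we draw the consequences in Subsection 3.3. After multiplying all labels by $M_1$, we may assume that $M_1=1$ and $M_2=C$. The bound in Definition 1(c) is then $c_k$.

Write $\Pi_{j,k}:=\prod_{i=j+1}^k(1+c_i)$ and $r_i:=(1+c_i)/\gamma$. Since $c_i=\gamma c_{i-1}$, the sequence $(r_i)$ is increasing, and

$$\Phi_{j,k}(n)=p_k\gamma_kc_k\min\Big\{1,\ \frac{r_{j+1}\cdots r_k}{1+np_j}\Big\}.\tag{5}$$

### 3.1 An Upper Bound for Every Shape Parameter

**Theorem 6** *For every admissible problem with $M_1=1$, multiscale entropy-based training with temperatures $\lambda_k\le2d\gamma_kc_k/n$ satisfies*

$$\mathbb E[L_\mu(\mathsf W)]\le87\,d^4\,\Phi(n/\log N).$$

**Proof** For any parameters, $|h_k-T_{[\gamma_k]}|\le2\sum_{i\le k}c_i\le2dc_k$.

Condition on the earlier layers and on the number $l$ of instances in $\mathcal X_k$. After division by $\gamma_k$, these instances are independent with law $\nu$. Apply Lemma 4 with $\delta=1/d$ and

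$$g_w:=\frac{|F_w\circ h_{k-1}-T_{[\gamma_k]}|}{2dc_k},\qquad t:=\frac{2d\gamma_kc_k}{n\lambda_k}\ge1.$$

By Definition 1(d), we have $2dc_k\,\bar g_{\hat w_k}\le(1+c_k)E_{k-1}$.

The additive term in Lemma 4 is at most $8d\log N/(1+l)$, and in this form the bound also holds for $l=0$. Since $l$ is binomial, $\mathbb E[1/(1+l)]\le1/(np_k)$. Put $\bar n:=n/\log N$. As $\bar g_W\le1$, the averaged additive term can be replaced by

$$\min\Big\{1,\frac{8d}{\bar np_k}\Big\}\le\frac{16d}{1+\bar np_k}.$$

Therefore,

$$\mathbb EE_k\le\Big(1+\frac1d\Big)(1+c_k)\,\mathbb EE_{k-1}+\frac{32d^2c_k}{1+\bar np_k}.$$

Iterating from $E_0=0$, we obtain $\mathbb EE_k\le32e\,d^3\max_{j\le k}c_j\Pi_{j,k}/(1+\bar np_j)$. Together with $E_k\le2dc_k$, this gives $p_k\gamma_k\mathbb EE_k\le87d^3\Phi(\bar n)$. The claim follows from (4). $\blacksquare$

### 3.2 A Matching Lower Bound

Let $C\ge1$ and $\theta:=1/(4dC)$. For a distribution $\mu$, define

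$$\pi_\mu:=\mu\{x:x_1\ge(1-\theta/4)|x|\}.$$

There are symmetric scale-invariant distributions with $\pi_\mu=1/2$. For the isotropic distribution, $\pi_\mu$ is at least $(dC)^{-(m-1)/2}$ times a positive constant depending only on $m$.

**Theorem 7** *There is an absolute constant $A_0$ with the following property. Let $m\ge1$, $d\ge2$, $C\ge1$ and $n\ge1$, and let $\mu$ be scale-invariant and symmetric under $x\mapsto-x$. Then there is an admissible problem with distribution $\mu$, $M_1=1$, $M_2=C$ and $N=d+1$ on which every greedy rule satisfies*

$$\mathbb E[L_\mu(\mathsf W)]\ \ge\ \frac{\pi_\mu^2}{A_0\,d^7C^6\Gamma^5}\,\Phi(n).$$

*The problem is $(1+c_d)$-stable, and $\|T-\mathrm{id}\|_{\rm Lip}\le c_d$.*

**Proof** All maps in the construction act on the first coordinate and fix the others, so we describe them as maps of the line.

*Step 1: the target.* Let $s_i:=(-1)^i$, and define

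$$\phi(t):=\sum_{i=1}^d\big(c_i-C|t-s_i\gamma_i|\big)_+,\qquad g(t):=t+\int_0^t\phi.$$

The $i$th summand is positive only when $\gamma_{i-1}<s_it<\gamma_{i+1}$, and these intervals are disjoint. Hence $\phi$ is $C$-Lipschitz, $0\le\phi\le c_d$, $\phi(s_i\gamma_i)=c_i$ and $\phi(-s_i\gamma_i)=0$.

The target $T(x):=(g(x_1),x_2,\dots,x_m)$ satisfies Definition 1(a), and $\|T-\mathrm{id}\|_{\rm Lip}\le c_d$. Put $g_i:=g_{[\gamma_i]}$ and $\kappa:=C\theta=1/(4d)$. Since $g_i'(t)=1+\phi(\gamma_it)$, we have

$$|g_i'(s_it)-(1+c_i)|\le\kappa,\qquad 1\le g_i'(-s_it)\le1+\kappa\qquad\text{for }1-\theta\le t\le1.\tag{6}$$

Let $[\,\cdot\,]$ denote the projection of the line onto $[-1,1]$. The true layers are

$$\hat F_i(y):=y+(g_i-g_{i-1})\big([g_{i-1}^{-1}(y)]\big).$$

Because $|g_i'(t)-g_{i-1}'(t)|\le c_i|t|$, the function $\hat F_i-\mathrm{id}$ is $c_i$-Lipschitz and bounded by $c_i/2$. The composition $\hat F_k\circ\dots\circ\hat F_{j}$ equals $g_k\circ g_{j-1}^{-1}$ on $g_{j-1}([-1,1])$ and has slope one elsewhere. This proves $(1+c_d)$-stability.

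*Step 2: the choice of scales.* We may assume that $\pi_\mu>0$. Define

$$b(t):=(t-1+\theta)_+,\qquad\omega:=\int b(u_1)\,d\nu(u)=\int b(-u_1)\,d\nu(u)\le1.$$

Under $\nu$, the density of $|u|$ is proportional to $|u|^{m-1-\alpha}$ on $[1/\gamma,1)$, so it is at least $1/\Gamma$ there. Thus $|u|\ge1-\theta/4$ with probability at least $\theta/(4\Gamma)$. If also $u_1\ge(1-\theta/4)|u|$, then $b(u_1)\ge\theta/2$. Consequently,

$$\omega\ge\frac{\pi_\mu\theta^2}{8\Gamma}.\tag{7}$$

Let $Q:=384d^3\Gamma/\omega$. We claim that there are $j\le k$ such that

$$\Phi_{j,k}(n)\ge\frac{\Phi(n)}{1+Q}\qquad\text{and}\qquad np_i\ge Q\quad\text{for all }j<i\le k.\tag{8}$$

Start with a pair $(j,k)$ attaining $\Phi(n)$. If the second condition fails, let $j'$ be the largest index in $(j,k]$ with $np_{j'}<Q$. We have

$$\min\{1,r_{j+1}\cdots r_k\}\le\min\{1,r_{j'+1}\cdots r_k\}.$$

Indeed, if the product on the right is less than one, then $r_{j'+1}<1$, and so are all earlier factors. By (5), the pair $(j',k)$ satisfies (8). From now on, $(j,k)$ denotes a pair satisfying (8).

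*Step 3: the layer classes.* Put $\tilde g_{j-1}:=g_{j-1}$. For $j\le i\le k$, we will define strictly increasing functions $\tilde g_i$ on $(-1,1)$ with $|\tilde g_i-g_i|\le c_i/4$. The *decoy* at level $i$ is the map equal to $\tilde g_i\circ\tilde g_{i-1}^{-1}$ on the range of $\tilde g_{i-1}$ and to the identity elsewhere. It moves each point by at most $c_i/2+c_i/4+c_{i-1}/4\le c_i$.

For $j\le i\le k$, let $\mathcal W_i$ consist of the true parameter and $d$ parameters that compute the decoy. These $d$ functions may be made distinct by changing them at points that no input reaches. At the other levels, $\mathcal W_i$ contains only the true parameter. The resulting problem is admissible. Whenever the empirical loss of the decoy is at most that of the true layer, a greedy rule selects the decoy with probability at least $d/(d+1)$.

The first decoy creates an error on a small set:

$$\tilde g_j(t):=g_j(t)+s_{j+1}\frac{c_j}{4}\mathbf 1\{s_{j+1}t>t_0\},\qquad J:=\{u\in\mathcal X_d:s_{j+1}u_1>t_0\}.$$

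The law of $u_1$ has no atoms, so we can prescribe $\nu(J)$ by the choice of $t_0$.

If $j=k$, take $\nu(J)=1/(2+2np_k)$. With probability at least $1/2$, no instance lies in $\gamma_kJ$, and both layers then have zero loss. The expected risk is therefore at least $\Phi_{k,k}(n)/32$. By (7) and (8), this proves the theorem in this case.

Assume now that $j<k$, and take $\nu(J)=1/(np_j+np_{j+1})$. Since $\nu(J)\le1/Q<\omega\le\nu\{u_1>1-\theta\}$, we have $t_0\ge1-\theta$. For $j<i\le k$, define

$$\tilde g_i(t):=g_i\big(t-s_{i+1}\delta_i\,b(s_{i+1}t)\big),\tag{9}$$

where

$$\delta_{j+1}:=\frac1{16C}\min\Big\{\frac{c_j}{np_{j+1}},\frac{c_k}{\Pi_{j+1,k}}\Big\},\qquad\delta_i:=\Big(1-\frac1d\Big)(1+c_i)\,\delta_{i-1}\quad(i\ge j+2).$$

The successive ratios of the sequence $\delta_i/c_i$ are $(1-1/d)r_i$, which increase with $i$. The sequence is therefore largest at $i=j+1$ or at $i=k$. It follows that $\delta_i\le c_i/(16C)\le1/16$.

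The inner map in (9) is thus strictly increasing, and it preserves the interval $s_{i+1}[1-\theta,1]$. By (6),

$$\delta_i\,b(s_{i+1}t)\le|\tilde g_i(t)-g_i(t)|\le(1+\kappa)\delta_i\,b(s_{i+1}t)\le c_i/4.\tag{10}$$

For $j+2\le i\le k$, the same estimates give

$$|\hat F_i(\tilde g_{i-1}(t))-g_i(t)|\ge(1-\kappa)(1+c_i)\,\delta_{i-1}\,b(s_it).\tag{11}$$

In words, the true layer leaves the error on side $s_i$ and expands it. The decoy transfers a slightly smaller error to side $s_{i+1}$.

*Step 4: a favorable event.* The set $\gamma_jJ\cup\gamma_{j+1}J$ has probability $1/n$. Consider the event that it contains exactly one instance and that this instance lies in $\gamma_{j+1}J$. The probability of this event is

$$\Big(1-\frac1n\Big)^{n-1}\frac{p_{j+1}}{p_j+p_{j+1}}\ge\frac1{6\Gamma}.$$

For $j<i\le k$, let $Z_i^\pm$ be the sum of $b(\pm x_1/\gamma_i)$ over the instances $x\in\mathcal X_i$. Its mean is $np_i\omega$, and its variance is at most its mean. By Chebyshev's inequality and (8), the inequalities

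$$|Z_i^\pm-np_i\omega|\le\kappa\,np_i\omega$$

hold simultaneously outside an event of probability $2d/(\kappa^2Q\omega)=1/(12\Gamma)$. With probability at least $1/(12\Gamma)$, the sample thus has both properties. Fix such a sample.

*Step 5: the decoys are preferred.* Suppose that decoys were selected at levels $j,\dots,i-1$. We compare the two losses at level $i$, each multiplied by $n/\gamma_i$.

- At level $j$, both losses vanish.
- At level $j+1$, the slope of $\hat F_{j+1}$ is at least $1/2$ on the half-line extending outward from $g_j(s_{j+1}(1-\theta))$, by (6). The true layer therefore loses at least $c_j/8$ on the instance in $\gamma_{j+1}J$. By (10), the decoy loses at most $(1+\kappa)^2\delta_{j+1}np_{j+1}\omega\le c_j/8$ in total.
- At level $i\ge j+2$, the true layer loses at least $(1-\kappa)^2(1+c_i)\delta_{i-1}np_i\omega$, by (11). The decoy loses at most $(1+\kappa)^2\delta_inp_i\omega$. This is no larger, because $(1-4\kappa)(1+\kappa)^2\le(1-\kappa)^2$.

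A greedy rule therefore selects all the decoys with probability at least $(d/(d+1))^d\ge1/e$. In that case, (10) gives $E_k\ge\omega\delta_k\ge\omega\,\Pi_{j+1,k}\,\delta_{j+1}/e$. Using $1+c_{j+1}\le2C$ and $p_{j+1}\le\Gamma p_j$, we find

$$p_k\gamma_kE_k\ge\frac{\omega}{32e\,C^2\Gamma}\,\Phi_{j,k}(n).$$

Hence

$$\mathbb E[L_\mu(\mathsf W)]\ge\frac{\omega}{384e^2C^2\Gamma^2}\cdot\frac{\Phi(n)}{1+Q}.$$

Substituting $1+Q\le385d^3\Gamma/\omega$ and (7) completes the proof. $\blacksquare$

**Remark 8** The same target shows that the constant in (Asadi, 2024, Theorem 35) is exactly optimal. That theorem concerns the chained risk $\sum_kp_k\gamma_k(E_k-\hat E_k)$, where $\hat E_k$ is the value of $E_k$ after $w_k$ is replaced by $\hat w_k$. It bounds this quantity from below by $(1-\gamma^{m+1-\alpha}(1+c_d))L_\mu(\mathsf w)$.

Take $\mu$ isotropic and use the true layers up to level $d-2$. Let level $d-1$ be given by (9) with a small $\delta_{d-1}$, and let the last layer restore $g_d$. Now let $\theta\to0$. By (6), $\hat E_d/E_{d-1}\to1+c_d$, so the ratio of the chained risk to the risk tends to the stated constant. In particular, the chained risk can be negative as soon as $\alpha<m+1+\Lambda$.

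### 3.3 Thresholds for the Shape Parameter

Remark 8 shows that the comparison with the chained risk cannot be extended below (1). The risk bound itself can be extended, by the following amount.

**Corollary 9** *Let $0<\beta\le1$ and $M_1=1$.*

*(a) If $\alpha\ge m+2+\beta(\Lambda-1)$, then, with the temperatures of Theorem 6, every admissible problem satisfies*

$$\mathbb E[L_\mu(\mathsf W)]\le87\,d^4C\Big(\frac{\log N}{n}\Big)^\beta.$$

*(b) Fix $m$ and $0<a<\beta$. Set $\varepsilon=a/\beta$, $\alpha=m+aC$, $d=\lceil C^2\log(1/\varepsilon)\rceil$ and $n=\lceil e^{(1-\varepsilon)C}\rceil$. As $C\to\infty$, we have $\Lambda/C\to1$, and there are admissible problems with isotropic $\mu$ and $N=d+1$ on which every greedy rule satisfies*

$$\mathbb E[L_\mu(\mathsf W)]\ge n^{-\beta}\exp\Big(\Big(\beta-a-a\log\frac\beta a\Big)C-O(\log C)\Big).$$

*The coefficient of $C$ in the exponent is positive.*

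**Proof** (a) In (5), use $\min\{1,x\}\le x^\beta$ and $r_i\le\gamma^{\Lambda-1}$. This gives

$$\Phi_{j,k}(n)\le n^{-\beta}p_j^{1-\beta}\gamma_jc_j\,\gamma^{(m+2-\alpha+\beta(\Lambda-1))(k-j)}\le Cn^{-\beta}.$$

Now apply Theorem 6.

(b) For fixed $\varepsilon$ and this choice of $d$, we have $\log\gamma\le C^{-2}$ and $c_d\le1/C$. Thus $\Gamma\to1$ and $\Lambda/C\to1$. Moreover, $\sum_ic_i=(1-\varepsilon)C$ and $\sum_ic_i^2\le1$, so $\Pi_{1,d}\ge e^{(1-\varepsilon)C-2}$. Since $c_1\ge\varepsilon(1-\varepsilon)C/d$, it follows from (3) that

$$\Phi(n)\ge\Phi_{1,d}(n)\ge C^{-O(1)}\,\varepsilon^{|\alpha-m|}\min\{1,e^{(1-\varepsilon)C}/n\}.\tag{12}$$

Substitute the chosen parameters and apply Theorem 7. The coefficient is positive because $x-1-\log x>0$ for $x=\beta/a>1$. $\blacksquare$

**Corollary 10** *Fix $m$, $\alpha$ and $\varepsilon$. Let $C$ be large, $M_1=1$, $d=\lceil C^2\log(1/\varepsilon)\rceil$ and $N=d+1$. Uniformly in $n$, the worst-case risk of multiscale entropy-based training with optimal temperatures is*

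$$\min\{1,\ e^{(1-\varepsilon)C}/n\},$$

*up to factors polynomial in $C$. The lower bound holds with isotropic $\mu$ and $\|T-\mathrm{id}\|_{\rm Lip}\le1/C$.*

**Proof** Estimate (12) and the bound $c_d\le1/C$ hold here as well, so Theorem 7 gives the lower bound. For the upper bound, insert $c_k\le1$, $\Pi_{j,k}\le e^{(1-\varepsilon)C}$ and $p_k/p_j\le\varepsilon^{-|\alpha-m|}$ into (2), and apply Theorem 6. $\blacksquare$

For comparison, consider any parameter vector that fits the entire sample exactly. Its loss is bounded by $2C$, so the union bound shows that its expected risk is at most $2C(1+d\log N)/n$. On the problems of Corollary 10, joint training therefore needs exponentially fewer examples.

**Remark 11** With noiseless labels and $\alpha\ge m$, a scale-by-scale learner can avoid the amplification by testing exact equality. Use the Gibbs step of Lemma 4 with $g_w=\mathbf 1\{F_w\circ h_{k-1}\ne T_{[\gamma_k]}\}$. A true layer never enlarges the set of mismatches, so the factor $1+c_k$ disappears from the recursion in Theorem 6. Since $(p_k)$ is nonincreasing, the resulting risk is $O(Cd^3\log N/n)$. A lower bound for all learners in this range of $\alpha$ must therefore involve inexact labels.

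## 4. The Cost of Freezing Layers

In this section, the labels are $Y_i=T(X_i)+\sigma\xi_i$, where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian vectors. We fix $\varepsilon=1/2$, so that $1/(2d)<\gamma-1\le1/d$. The following theorem is proved in Subsections 4.1 and 4.2, and Subsection 4.3 matches its exponent.

**Theorem 12** *For every $1<L\le2$, there is a constant $A=A(L)$ with the following property. Let $m\ge3$, $\alpha\in\mathbb R$, $\sigma>0$ and $n\ge1$, and suppose that $K:=\min\{C,d/\Delta\}\ge A$. Then there are a distribution $\mu$, layer classes with $\log N\le K$, and a finite family of $L$-bi-Lipschitz targets such that:*

*(a) Each target gives an admissible, $L$-stable problem with $M_1=2$, $M_2=C/2$ and $h_0=\mathrm{id}$.*

*(b) Every learner with window $\Delta$ satisfies, for some target in the family,*

$$\mathbb E[L_\mu(\mathsf W)]\ \ge\ \frac{2^{-|\alpha-m|}}{A\,d}\min\Big\{\frac1{d^2},\ \frac{\sigma e^{K/A}}{\sqrt n}\Big\}.$$

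This construction has no decoys. Every available layer is a true ladder layer of some target in the family.

The data lie near a ray. Along that ray, the target repeatedly stretches a transverse plane, rotates it, and undoes the stretch. The rotation is nearly invisible in the labels. The axis of each stretch is announced by a visible displacement along the ray, which forces the learner to apply that stretch. By then, the learner has already frozen its guess of the preceding rotation. Stretches that cancel in the target thus act on the learner as independent random stretches.

### 4.1 A Family of Nearly Isometric Targets

Let $\eta:=\frac14\log L$, and let $S_j$ be the matrices of Lemma 5. Let $q$ be an even positive integer, to be chosen below. The targets are indexed by $a\in\{0,1,2,3\}^q$.

For $1\le i\le q$, we call $t-12(i-1)$ the *position of $t$ relative to block $i$*. The block itself consists of the positions in $[0,12]$. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function $\chi_{i,l}(t):=\chi(t-12(i-1)-l)$ rises between positions $l$ and $l+1$. Define the marker

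$$\Theta_a:=\sum_{i=1}^qa_i(\chi_{i,2}-\chi_{i,8}).$$

It equals $a_i$ at positions $[3,8]$ of block $i$.

For odd $i$, let $\vartheta_i:=(a_{i+1}+2-a_i)\pi/4$, so that

$$\mathrm{Rot}(\vartheta_i)\,S_{a_i}\,\mathrm{Rot}(-\vartheta_i)=S_{a_{i+1}}^{-1}.\tag{13}$$

For $t$ in block $i$ or block $i+1$, and $0\le s\le1$, define

$$P_a(t,s):=\mathrm{Rot}\big(s\,\vartheta_i\,(\chi_{i,9}-\chi_{i+1,9})(t)\big)\;S_{a_i}^{\,s(\chi_{i,5}-\chi_{i+1,5})(t)}.$$

Set $P_a(t,s):=I$ for $t\notin[0,12q]$. The function $P_a$ is smooth, since it equals $I$ near the ends of each pair of blocks.

Let $U_a(t',t):=P_a(t',1)P_a(t,1)^{-1}$. For every block $i$, odd or even, the definition and (13) give

$$U_a(t',t)=\begin{cases}I&\text{if both positions lie in }[-2,5],\\[2pt] S_{a_i}^{\,\chi_{i,5}(t')-\chi_{i,5}(t)}&\text{if both positions lie in }[3,8],\\[2pt] \text{a rotation}&\text{if both positions lie in }[6,17].\end{cases}\tag{14}$$

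Next we localize these matrices near the axis. For a small $\zeta\in(0,1)$, choose $r_0\in(0,\zeta)$ and a smooth $\varphi:[0,\infty)\to[0,1]$ such that $\varphi=1$ on $[0,r_0]$, $\varphi=0$ on $[\zeta,\infty)$ and $|r\varphi'(r)|\le\zeta$. This is possible because $\int_0^\zeta dr/r$ diverges. Put $\upsilon:=r_0/100$, and for $(t,z)\in\mathbb R\times\mathbb R^2$ define

$$G_a(t,z):=\Big(t+\upsilon\,\varphi(|z|)\,\Theta_a(t),\ \ P_a\big(t,\varphi(|z|)\big)z\Big).$$

Finally, let $\ell:=1/(48q)$. For $x\in\mathbb R^m$, write

$$t(x):=\frac{x_1-1/2}{\ell},\qquad z(x):=(x_2,x_3).$$

The target $T^a$ acts as $G_a$ on the coordinates $(t(x),z(x)/\ell)$ and fixes $x_4,\dots,x_m$. At level $k$, the layer class is

$$\mathcal W_k:=\{0,1,2,3\}^q,\qquad F_w:=T^w_{[\gamma_k]}\circ\big(T^w_{[\gamma_{k-1}]}\big)^{-1}.$$

**Lemma 13** *There are $\zeta$, $\varphi$ and $A_1$, depending only on $L$, such that every $T^a$ is an $e^{2\eta}$-bi-Lipschitz diffeomorphism of $\mathbb R^m$. If $A_1q\le C$, then part (a) of Theorem 12 holds for every scale-invariant $\mu$.*

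**Proof** The first derivatives of $\Theta_a$ and $P_a$ are bounded by absolute constants. The Jacobian of $G_a$ differs from $\mathrm{diag}(1,P_a)$ by terms of order $\upsilon$, $\upsilon|\varphi'|$, $|z|\mathbf 1\{|z|\le\zeta\}$ and $|z||\varphi'(|z|)|$. Each of these is at most $\zeta$. For small $\zeta$, all singular values of the Jacobian therefore lie in $[e^{-2\eta},e^{2\eta}]$.

The map $G_a$ is the identity outside a compact set. It is thus a proper local diffeomorphism of $\mathbb R^3$, and hence a diffeomorphism. The singular value bounds make $G_a$ and $T^a$ $e^{2\eta}$-bi-Lipschitz. Compositions of consecutive true layers telescope, so they are $e^{4\eta}=L$-Lipschitz.

The second derivatives of $G_a$ are bounded independently of $a$ and $q$. The Jacobian of $T^a$ is therefore $M$-Lipschitz with $M=A_1q/4$, for some $A_1=A_1(L)$. Also, $T^a(x)=x$ unless $1/2\le x_1\le3/4$ and $|z(x)|\le\ell$. In particular, $T^a(0)=0$ and $h_0=\mathrm{id}$ on $B$.

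The difference $T^w_{[\gamma_k]}-T^w_{[\gamma_{k-1}]}$ depends only on $x':=(x_1,x_2,x_3)$. It vanishes at $x'=0$ and for $|x'|\ge2$, and its Jacobian has norm at most $M(\gamma_k-\gamma_{k-1})|x'|$. Its supremum norm and its Lipschitz norm are thus at most $2M(\gamma_k-\gamma_{k-1})$. Composing it with the $2$-Lipschitz map $(T^w_{[\gamma_{k-1}]})^{-1}$ gives $F_w-\mathrm{id}$. Since $4M\le C$, the conditions of Definition 1 follow. $\blacksquare$

### 4.2 The Lower Bound

Let $q$ be the largest even integer not exceeding $K/\max\{A_1,480\}$. Then Lemma 13 applies, $\log N=q\log4\le K$, and

$$\frac1{d\ell}\le\frac1{10\Delta}.\tag{15}$$

By taking $A$ large, we may assume that $q\ge16\eta^2/\eta_*^2$ and $e^{q\eta_*/2}\ge25$. Define a tolerance and a cone width by

$$\tau:=\min\Big\{\frac{\upsilon\ell}{6d},\ \frac{\sigma e^{q\eta_*/2}}{100\sqrt n}\Big\},\qquad\kappa:=25\,\tau\,e^{-q\eta_*/2}.\tag{16}$$

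Thus $\kappa\le\tau\le1/d$ and $\kappa\le\sigma/(4\sqrt n)$.

Consider the unit vectors $v$ that have $v_1>0$, lie within distance $\kappa$ of the first axis, and satisfy $|z(v)|\ge\kappa/2$. Let $\mu$ be the scale-invariant distribution with shape parameter $\alpha$ whose direction is uniform on this set.

Fix $u\in\mathcal X_d$ with such a direction. Then $\kappa/4\le|z(u)|\le\kappa$ and $u_1\ge1-2/d$. Let $y_k:=\gamma_kh_k(u)$, which for $k\ge1$ is the prediction at $\gamma_ku$. By the definition of the layers,

$$y_0=\gamma_0u,\qquad y_k=T^{W_k}(\gamma v_k),\qquad v_k:=(T^{W_k})^{-1}(y_{k-1}).$$

The numbers $t_k:=t(\gamma_ku)$ increase from $t_0<0$ to $t_d>12q$. By (15), their increments are at most $1/10$. For $1\le i\le q+1$, define

$$k_i:=\max\{k:t_k\le12(i-1)\},\qquad Z_i:=\frac{z(y_{k_i})}{\gamma_{k_i}}.$$

Every $T^w$ changes $|z(x)|$ by a factor in $[e^{-\eta},e^\eta]$, so $Z_i\ne0$. For $i\le q$, let

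$$V_i:=\log\frac{|S_{a_i}Z_i|}{|Z_i|}\in[-\eta,\eta].$$

The next lemma is deterministic. It shows that a model which is accurate at every scale must apply all the stretches.

**Lemma 14** *If $|y_k-T^a(\gamma_ku)|\le\tau$ for all $1\le k\le d$, then $\sum_{i=1}^qV_i<q\eta_*/2$.*

**Proof** The hypothesis also holds for $k=0$, and it implies $|z(y_k)|\le3\tau$ for all $k$. Hence

$$|z(v_k)|\le|z(\gamma v_k)|\le12\tau\le r_0\ell.$$

The cutoff $\varphi$ thus equals one at $v_k$ and $\gamma v_k$, as it does at $\gamma_ku$. It follows that

$$\frac{z(y_k)}{\gamma_k}=U_{W_k}\big(t(\gamma v_k),t(v_k)\big)\,\frac{z(y_{k-1})}{\gamma_{k-1}}.\tag{17}$$

Each $T^w$ changes the coordinate $t$ by at most $3\upsilon$. Therefore $|t(v_k)-t_{k-1}|\le6\upsilon+\tau/\ell\le0.07$. Since $t(\gamma v_k)-t_k=\gamma(t(v_k)-t_{k-1})$, both $t(v_k)$ and $t(\gamma v_k)$ are within $1/5$ of $t_k$. In particular, the matrix in (17) is $I$ for $k\le k_1$, so $Z_1=z(u)$.

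Now consider the steps $k_i<k\le k_{i+1}$. The position of $t_k$ relative to block $i$ lies in $(0,12]$. By (14), the matrix in (17) is $I$ when this position is less than $4$, and it is a rotation when the position exceeds $7$. Both statements hold whatever layer was selected.

Suppose that the position lies in $[4,7]$, and write $w=W_k$. The first coordinates satisfy

$$(y_k)_1-\gamma(y_{k-1})_1=-(\gamma-1)\ell\upsilon\,w_i,$$
$$T^a(\gamma_ku)_1-\gamma\,T^a(\gamma_{k-1}u)_1=-(\gamma-1)\ell\upsilon\,a_i,$$

where $w_i$ is the $i$th entry of $w$. Subtracting and using (16), we obtain

$$(\gamma-1)\ell\upsilon\,|w_i-a_i|\le3\tau<(\gamma-1)\ell\upsilon.$$

Hence $w_i=a_i$. By (14), the matrix in (17) is then $S_{a_i}$ raised to the power $\chi_{i,5}(t(\gamma v_k))-\chi_{i,5}(t(v_k))$.

For two consecutive steps of this kind, $(v_{k+1})_1=(y_k)_1-\ell\upsilon a_i=(\gamma v_k)_1$. The exponents therefore telescope. The first such step starts before position $5$, and the last ends after position $6$, so the exponents sum to one.

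We have shown that $|Z_{i+1}|=|S_{a_i}Z_i|$ for every $i$. Consequently,

$$\sum_{i=1}^qV_i=\log\frac{|Z_{q+1}|}{|z(u)|}\le\log\frac{6\tau}{\kappa/4}<\frac{q\eta_*}2.\qquad\blacksquare$$

**Proof of Theorem 12** Part (a) is Lemma 13. For part (b), draw $a$ uniformly from $\{0,1,2,3\}^q$, and keep $u$ fixed as above.

First run the learner in an auxiliary experiment with labels

$$Y_j':=T^a(\bar X_j)+\sigma\xi_j,\qquad\text{where }\bar x:=(x_1,0,\dots,0).$$

Note that $T^a(\bar x)=(x_1+\ell\upsilon\,\Theta_a(t(x)),0,\dots,0)$.

The layers $W_1,\dots,W_{k_i}$ depend only on examples with $|X_j|\le\gamma_{k_i}+(\Delta-1)/d$. By (15) and the bound $u_1\ge1-2/d$, these examples satisfy

$$t(X_j)\le t_{k_i}+\frac{\Delta+1}{d\ell}\le12(i-1)+\frac15.$$

Their auxiliary labels do not involve $a_i,\dots,a_q$.

Let $\mathcal F_i$ be generated by the instances, the noise vectors, the learner's seed and $a_1,\dots,a_i$. In the auxiliary experiment, $Z_i$ is $\mathcal F_{i-1}$-measurable, while $a_i$ is uniform and independent of $\mathcal F_{i-1}$. Lemma 5 gives $\mathbb E[V_i\mid\mathcal F_{i-1}]\ge\eta_*$. The martingale differences $V_i-\mathbb E[V_i\mid\mathcal F_{i-1}]$ have variance at most $\eta^2$. By Chebyshev's inequality, the event

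$$\Big\{\sum_iV_i\ge q\eta_*/2\Big\}\tag{18}$$

has probability at least $1-4\eta^2/(q\eta_*^2)\ge3/4$ in the auxiliary experiment.

We return to the actual labels. Since $|T^a(X_j)-T^a(\bar X_j)|\le2\kappa$, the relative entropy between the two joint laws of $a$, the data and the seed is at most $2n\kappa^2/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $\kappa\sqrt n/\sigma\le1/4$. The event (18) thus has probability at least $1/2$ in the actual experiment.

On this event, Lemma 14 shows that the prediction error exceeds $\tau$ at some point $\gamma_ku$. Integrating over $u\sim\nu$ and using (3), we obtain

$$\mathbb E[L_\mu(\mathsf W)]=\int\mathbb E\sum_{k=1}^dp_k\,|y_k-T^a(\gamma_ku)|\,d\nu(u)\ \ge\ \frac{2^{-|\alpha-m|}}{d}\cdot\frac\tau2.$$

The left side is an average over $a$, so the bound holds for at least one target. Finally, $\ell\ge1/d$, and $q$ is at least a constant multiple of $K$, with the constant depending only on $L$. The theorem follows from (16). $\blacksquare$

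### 4.3 An Upper Bound with the Same Exponent

**Theorem 15** *Let $\varepsilon=1/2$ and $m\ge1$. There is a learner with window $\Delta$ that satisfies, on every admissible $L$-stable problem,*

$$\mathbb E[L_\mu(\mathsf W)]\le4d\,\min\{e^{C},L^{d/\Delta}\}\sqrt{\frac{2^{|\alpha-m|}\,d\,(8\sigma^2+M_2^2)(1+d\log N)}{n}}.$$

**Proof** Divide the levels into consecutive groups of $\Delta$, the last of which may be shorter. Consider a group $I$ ending at level $k^*$. At the first level of $I$, the learner may use all examples with $|X_j|<\gamma_{k^*}$. It computes their least-squares fit $\tilde{\mathsf w}\in\mathcal W_1\times\dots\times\mathcal W_{k^*}$, with levels $\tilde h_k$. Keeping its frozen layers, it then selects the layers in $I$ to minimize

$$\max_{k\in I}\int|h_k-\tilde h_k|\,d\nu.$$

We first bound the error of the fit by the standard argument for a finite class. Let $D_{\mathsf w}(x):=|h_{\mathsf w}(x)-T(x)|\mathbf 1\{|x|<\gamma_{k^*}\}$. By Definition 1(c), $D_{\mathsf w}\le M_2$. Given the instances, $\mathsf w$ fits at least as well as the true parameter with probability at most $\exp(-\sum_jD_{\mathsf w}(X_j)^2/(8\sigma^2))$. Since $e^{-x}\le1-x/(1+x)$ for $x\ge0$, the unconditional probability is at most

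$$\exp\Big(-\frac{n\|D_{\mathsf w}\|_{L^2(\mu)}^2}{8\sigma^2+M_2^2}\Big).$$

A union bound and integration of the tail give

$$\mathbb E\|D_{\tilde{\mathsf w}}\|_{L^2(\mu)}^2\le\frac{(8\sigma^2+M_2^2)(1+d\log N)}n.\tag{19}$$

By the Cauchy–Schwarz inequality and $\gamma_k\ge1/2$,

$$\delta_I:=\max_{k\in I}\int|\tilde h_k-T_{[\gamma_k]}|\,d\nu\le\frac{2\|D_{\tilde{\mathsf w}}\|_{L^2(\mu)}}{\sqrt{\min_kp_k}}.\tag{20}$$

Let $E$ be the learner's error at the level preceding $I$, and put $L_I:=\min\{L,\prod_{k\in I}(1+c_k)\}$. With the true layers in $I$, the minimized quantity would be at most $L_IE+\delta_I$. The selected layers therefore satisfy

$$\max_{k\in I}E_k\le L_IE+2\delta_I.$$

For the first group, $E=0$. The product of $L_I$ over the remaining groups is at most $\min\{e^C,L^{d/\Delta}\}$. Hence

$$L_\mu(\mathsf W)\le\max_kE_k\le2\min\{e^C,L^{d/\Delta}\}\sum_I\delta_I.$$

Taking expectations and using (3), (19) and (20) completes the proof. $\blacksquare$

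Theorems 12 and 15 combine as follows.

**Corollary 16** *Fix $m\ge3$, $\alpha$, $\sigma>0$ and $1<L\le2$. Let $\varepsilon=1/2$, $M_1=2$ and $\log N\ge\min\{C,d/\Delta\}\ge A(L)$. Let $\delta$ be at most a sufficiently small constant multiple of $d^{-3}$. Then the least sample size with which a learner with window $\Delta$ attains expected risk at most $\delta$ on all admissible $L$-stable problems is*

$$\delta^{-2}\exp\big(\Theta(\min\{C,d/\Delta\})\big),$$

*up to factors polynomial in $d$, $C$ and $\log N$.*

## 5. Conclusions

We determined, up to polynomial factors, the worst-case risk of multiscale entropy-based training over finite, realizable layer classes. The product of the layerwise Lipschitz constants governs this risk even when every composition of true layers is nearly an isometry. As a result, the smoothness term in the condition on the shape parameter can asymptotically be halved for the rate $n^{-1/2}$, and it cannot be reduced for the rate $1/n$. With Gaussian label noise and $m\ge3$, an exponential cost applies to all learners that freeze layers from the given classes. Its exponent is of order $\min\{C,d/\Delta\}$.

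Both lower bounds are worst-case statements about specially constructed layer classes. The first allows isotropic data in every fixed dimension, but it concerns greedy rules, and its classes depend on $n$. The second allows arbitrary learners, but its data lie in a cone whose width is exponentially small and may depend on $n$. We have not optimized the polynomial factors, and the constants in the exponents of Theorems 12 and 15 do not match. We leave open whether the same amplification occurs for a standard class of layers, such as neural networks of fixed width.
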